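# Optimal Gossip Averaging with One Noisy Bit per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ anonymous agents that want to compute the average of their inputs. In each round an agent sees one bit displayed by a random peer. The bit passes through a noisy channel, and the agent may straggle and see nothing. The complexity of binary consensus is known in this model. For averaging to accuracy $\epsilon$, existing techniques take order $\epsilon^{-2}$ or $\log n\cdot\log(1/\epsilon)$ rounds. We determine the optimal number of rounds up to a constant factor. At a constant noise level, all agents reach accuracy $\epsilon$ with probability $1-\delta$ in

$$\Theta\Big(\log\frac n\delta+\min\Big\{\frac1{n\epsilon^2},\,n\Big\}\log\frac1\delta+n\log_+\frac1{n\epsilon}\Big)$$

rounds, and no protocol is faster. In particular, the statistical accuracy $n^{-1/2}$ takes $\Theta(\log n)$ rounds. Our method, `PhaseTimed`, stores the average in the phase of a population mean and doubles that phase at fixed deadlines. Quantization, channel noise and stragglers do not bias the phase. The same $\Theta(\log n)$ bound holds for collaborative minimization of strongly convex losses with Lipschitz Hessians in fixed dimension.

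## 1 Introduction

Averaging is the basic task of gossip protocols and the main communication step of decentralized learning. With reliable real-valued messages, $n$ agents that contact random peers compute their average in logarithmically many rounds (Kempe et al., 2003). Simple sensors and biological agents have much weaker links, which carry a single unreliable bit from an unidentified sender.

Such links raise two difficulties. (i) A sender does not know what was received, and the next bit comes from a different peer. The sum of the agents' values cannot be conserved, and no link can be protected by a code. (ii) At any time some agents have heard too little or have been misled. Waiting for all of them costs order $\log n$ rounds for each digit of the answer. To our knowledge, the optimal number of rounds for averaging under these constraints was open. We determine it as a function of the population size, accuracy, confidence, straggling rate and noise level.

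Our starting point is the QuanTimed-DSGD method of Reisizadeh et al. (2019). There, a node uses whatever samples it has at a fixed *deadline*, and transmits an *unbiased quantization* of its current state. The resulting errors do not vanish, but they are centered, so averaging suppresses them. This needs no memory about particular neighbors, which suits anonymous gossip. Used directly, however, it gives a polynomial convergence rate.

We add two ideas. First, the agents hold complex states, and the information is carried by the phase of their mean. An agent can form an estimate of this mean that has no angular bias, however few bits it has seen by the deadline. Multiplying two such estimates doubles the phase, so the population exposes a new digit in a constant number of rounds. Second, sixteen such doubling sequences together form an error-correcting code. Most agents decode it, and the others catch up once, at the end.

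We prove that the resulting method is optimal among all protocols, including those with shared randomness and unbounded memory. We then apply it to strongly convex collaborative learning.

**Related Work.** Gossip averaging with exact messages was analyzed by Kempe et al. (2003) and Boyd et al. (2006). With reliable quantized messages, one can converge linearly by keeping copies of the neighbors' states (Koloskova et al., 2019). Amir et al. (2020) count an anonymous population in $O(\log^2 n)$ time with reliable constant-size messages. For noisy links, diminishing step sizes give mean squared error of order $1/T$ after $T$ rounds (Kar and Moura, 2009; Noorshams and Wainwright, 2011); see Chen et al. (2026) for a recent overview. Mallmann-Trenn et al. (2019) show that plain pairwise averaging reaches a noise floor and then drifts. Coding methods for noisy networks (Rajagopalan and Schulman, 1994) need persistent links.

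Noisy anonymous communication has mostly been studied for binary tasks. Feinerman et al. (2017) treat broadcast and majority when messages are pushed. In the pull model used here, Clementi et al. (2020) show that binary consensus takes $\Theta(\log n)$ rounds at constant noise. Broadcast from one source takes nearly linear time (Boczkowski et al., 2018; Clementi et al., 2020; D'Archivio et al., 2025). Our lower bounds adapt the change-of-measure reasoning of this literature. The main new result is the matching protocol.

Several ingredients come from other areas. Reading a number from doubled phases is the principle of phase estimation (Kitaev, 1995) and of chaotic analog codes (Chen and Wornell, 1998). Random multiples of a phase are used by Svore et al. (2014). In those works one device has access to the number being encoded. Here nobody knows the average, and the noisy population must itself perform the encoding. Our learning result uses the Newton–Raphson consensus update of Varagnolo et al. (2016).

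## 2 Problem Setup

There are $n\ge2$ agents with inputs $x_i\in[0,1]$ and a common round counter. In round $t$, agent $i$ displays a bit $s_{i,t}\in\{\pm1\}$ that depends on its input, its coins and its past observations.

Each agent then makes an independent observation $Y_{i,t}$. With probability $1-q$ it straggles, and $Y_{i,t}=0$. Otherwise it sees the bit of a uniformly random agent, flipped with probability $(1-\theta)/2$. It does not learn whose bit this is, and the observed agent learns nothing. Thus, given the displays with mean $\bar s_t$, the observations of round $t$ are independent and

$$\Pr[Y_{i,t}=0]=1-q,\qquad \Pr[Y_{i,t}=\pm1]=\frac q2\,(1\pm\theta\bar s_t).\tag{1}$$

Here $q,\theta\in(0,1]$, and we write $\gamma=q\theta^2$. The case $q=1$ is the noisy uniform pull model.

Let $\bar x=\frac1n\sum_ix_i$. After $T$ rounds each agent outputs a number $\hat x_i$. A protocol solves *$(\epsilon,\delta)$-averaging* if, for every input,

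$$\Pr\Big[\max_i|\hat x_i-\bar x|\le\epsilon\Big]\ge1-\delta .$$

**Collaborative Learning Perspective.** If the inputs are independent samples, $\bar x$ estimates their expectation with error of order $n^{-1/2}$. At accuracy $\epsilon=n^{-1/2}$, every agent therefore gains the full benefit of the others' data. More generally, agent $i$ may hold a loss $f_i$, and the goal is to find the minimizer of $f=\frac1n\sum_if_i$ to this accuracy.

## 3 Proposed `PhaseTimed` Method

We write $\mathbf i=\sqrt{-1}$ and let $|\phi|_\circ$ be the distance from $\phi$ to $2\pi\mathbb Z$. Agent $i$ holds a state $w_i\in\mathbb C$ with $|w_i|\le1$. The population mean is $z=\frac1n\sum_iw_i$. All random choices below use fresh private coins.

**Quantized Message-Passing.** For $u\in[-1,1]$, let $Q(u)\in\{\pm1\}$ be a random sign with mean $u$. Time is divided into windows of even length, during which the states are fixed. Agent $i$ displays $Q(\operatorname{Re}w_i)$ in the odd rounds of a window and $Q(\operatorname{Im}w_i)$ in the even rounds. We denote one agent's observations in a window by $Y_1,Y_2,\dots$.

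**Deadline-Based Probes.** A *probe* is a window of $2m$ rounds, where $m=\lceil10^4/\gamma\rceil$. The agent draws a uniform angle $\beta$. For each $l\le m$, it tosses a fair coin and sets $b_l$ to either $Y_{2l-1}Q(\cos\beta)$ or $Y_{2l}Q(\sin\beta)$. At the deadline it computes

$$\zeta=\operatorname{sgn}\Big(\sum_{l=1}^mb_l\Big)\,e^{\mathbf i\beta},\qquad \operatorname{sgn}(0)=0.\tag{2}$$

A *doubling step of size $R$* consists of $2R$ probes. At its end, each agent replaces its state by $\frac1R\sum_{r=1}^R\zeta_{2r-1}\zeta_{2r}$.

**Readings.** A *reading of strength $\Lambda\ge1$* is a window of $2m'$ rounds, where $m'=\lceil3\cdot10^4\Lambda/\gamma\rceil$. The agent records the argument of $\sum_{l\le m'}(Y_{2l-1}+\mathbf iY_{2l})$, with $\arg 0=0$. It does not change its state.

**Algorithm Update.** The method takes an accuracy $\epsilon$ and two failure parameters $\delta,\nu$. Set

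$$K=80+\Big\lceil\log_2\frac{100}\epsilon\Big\rceil,\qquad \eta_k=\frac{2^{k-K}}{40k^2},\qquad R_k=\Big\lceil\frac{2\cdot10^5}{n\eta_k^2}\ln\frac{192\cdot2^k}{\delta}\Big\rceil,$$

$$\Lambda=100\Big(1+\frac{\ln(3/\delta)}n\Big),\qquad J=\Big\lceil62\ln\frac{14}{\epsilon\nu}\Big\rceil .$$

It also uses fixed numbers $\alpha_1,\dots,\alpha_{16}\in[0,\frac12]$ and $\omega_1,\dots,\omega_J\in[0,2\pi/\epsilon]$. These are given by Lemmas 4 and 5 and do not depend on the inputs. Define

$$\Phi_{j,k}(x)=2^k\arctan(\alpha_jx),\qquad 1\le j\le16,\quad 1\le k\le K.$$

We use two decoding rules.

- A point $x$ is *plausible* for angles $(\psi_{j,k})$ if, for every $1\le\ell\le K$, fewer than $2\ell$ of the $16\ell$ pairs with $k>K-\ell$ have $|\psi_{j,k}-\Phi_{j,k}(x)|_\circ>\frac12$.
- A point $x$ *fits* angles $\psi_1,\dots,\psi_J$ if fewer than $J/10$ indices have $|\psi_j-\omega_jx|_\circ>\frac12$.

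> **Algorithm 1:** `PhaseTimed` at agent $i$
>
> 1. For $j=1,\dots,16$:
>    - Set $w_i=(1+\mathbf i\alpha_jx_i)/2$.
>    - For $k=1,\dots,K$, perform a doubling step of size $R_k$, then take a reading $\psi_{j,k}$ of strength $\Lambda$.
> 2. Let $\tilde x_i\in[0,1]$ be a plausible point, or $0$ if there is none.
> 3. For $j=1,\dots,J$, set $w_i=e^{\mathbf i\omega_j\tilde x_i}$ and take a reading $\psi_j$ of strength $7$.
> 4. Output a point $\hat x_i\in[0,1]$ that fits $\psi_1,\dots,\psi_J$, or $0$ if there is none.

The doubling steps do not use the readings, so an agent that misreads a digit does not disturb the later digits. Step 3 lets the agents that decoded wrongly catch up. For $\epsilon<1/(100n)$, we run Algorithm 1 several times on transformed inputs, as described in Section 6.3.

## 4 Convergence Analysis

We first give matching bounds for averaging and then turn to strongly convex losses. The proofs are in Section 6.

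### 4.1 Averaging Setting

For $\epsilon\in(0,\frac15]$ and $\delta\in(0,\frac1{24}]$, define

$$\Psi(n,\epsilon,\delta)=\ln\frac n\delta+\min\Big\{\frac1{n\epsilon^2},\,n\Big\}\ln\frac1\delta+n\ln_+\frac1{n\epsilon},$$

where $\ln_+u=\max\{\ln u,0\}$.

**Theorem 1 (Upper Bound).** There is an absolute constant $C$ such that $(\epsilon,\delta)$-averaging can be solved in at most $C\Psi/(q\theta^2)$ rounds. All agents run the same program and use only private coins.

**Theorem 2 (Lower Bound).** There is an absolute constant $c>0$ such that every protocol for $(\epsilon,\delta)$-averaging uses at least $c(1-\theta^2)\Psi/(q\theta^2)$ rounds. This holds even if the agents run different programs and share random coins.

When the flip probability is bounded away from zero, the optimal number of rounds is therefore $\Theta(\Psi/(q\theta^2))$. For constant $q,\theta,\delta$ there are three regimes. The error reaches $n^{-1/2}$ in $\Theta(\log n)$ rounds. It then decays as $(nT)^{-1/2}$ until it reaches $1/n$. After that, each further digit costs $\Theta(n)$ rounds.

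**Remark 1.** Accuracy $n^{-1/2}$ takes $O(\gamma^{-1}\log n)$ rounds even for $\delta=1/n$. Thus learning $\frac12\log_2n$ bits of the average costs the same, up to a constant, as agreeing on one bit.

**Remark 2.** The channel enters Algorithm 1 only through the window lengths. Although the phase is amplified by a factor $2^K$, it suffices to know $\gamma$ within a constant factor. The doubling is exact in expectation because of rotational symmetry (Lemma 1).

### 4.2 Strongly Convex Setting

Let $\mathcal B$ be the closed unit ball of $\mathbb R^p$.

**Assumption 1.** On $\mathcal B$, each $f_i$ satisfies $\|\nabla f_i\|\le G$ and $\mu I\preceq\nabla^2f_i\preceq GI$ with $\mu>0$, and its Hessian is $G$-Lipschitz. There is a point $y^*\in\mathcal B$ with $\nabla f(y^*)=0$.

**Theorem 3 (Strongly Convex Losses).** Under Assumption 1, there is a protocol with $O(\gamma^{-1}\ln n)$ rounds whose outputs satisfy $\max_i\|y_i-y^*\|\le n^{-1/2}$ with probability at least $0.99$. The implicit constant depends only on $p,\mu,G$.

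The losses $f_i(y)=\frac12(y-x_i)^2$ satisfy Assumption 1. By Theorem 2, the dependence on $n$ and $\gamma$ is therefore optimal when $\theta$ is bounded away from $1$.

## 5 Comparison with Benchmarks

We compare guarantees for $q=1$ and constant noise.

- **Damped averaging** of unbiased messages has mean squared error of order $1/T$ at each agent. It takes order $n$ rounds to reach accuracy $n^{-1/2}$.
- **Bisection** can be built on the majority-boosting protocols of Feinerman et al. (2017) and Clementi et al. (2020). It spends order $\log n$ rounds per digit, and so order $\log^2n$ rounds near the statistical accuracy.
- **Push-Sum** (Kempe et al., 2003) takes $O(\log n)$ rounds, but uses reliable messages of logarithmic length. Each agent sends order $\log^2n$ bits.

`PhaseTimed` uses $O(\log n)$ rounds and $O(\log n)$ noisy bits per agent. The result is theoretical: its constants are very large, and we report no experiments. The analysis relies on uniform sampling and a common round counter, and does not cover sparse graphs.

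## References

- T. Amir, J. Aspnes, D. Doty, M. Eftekhari, E. Severson. Message complexity of population protocols. *DISC*, 2020.
- L. Boczkowski, O. Feinerman, A. Korman, E. Natale. Limits for rumor spreading in stochastic populations. *ITCS*, 2018.
- S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*, 2006.
- B. Chen, G. Wornell. Analog error-correcting codes based on chaotic dynamical systems. *IEEE Trans. Commun.*, 1998.
- Z. Chen, N. Michelusi, T. Charalambous, K. Huang. Distributed consensus, optimization, and learning under communication constraints. arXiv:2611.06524, 2026.
- A. Clementi, L. Gualà, E. Natale, F. Pasquale, G. Scornavacca, L. Trevisan. Consensus vs broadcast, with and without noise. *ITCS*, 2020.
- N. D'Archivio, A. Korman, E. Natale, R. Vacus. Fast and robust information spreading in the noisy PULL model. 2025.
- O. Feinerman, B. Haeupler, A. Korman. Breathe before speaking: efficient information dissemination despite noisy, limited and anonymous communication. *Distributed Computing*, 2017.
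- S. Kar, J. Moura. Distributed consensus algorithms in sensor networks with imperfect communication: link failures and channel noise. *IEEE Trans. Signal Process.*, 2009.
- D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. *FOCS*, 2003.
- A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
- A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
- F. Mallmann-Trenn, Y. Maus, D. Pajak. Noidy conmunixatipn: on the convergence of the averaging population protocol. *ICALP*, 2019.
- N. Noorshams, M. Wainwright. Non-asymptotic analysis of an optimal algorithm for network-constrained averaging with noisy links. *IEEE J. Sel. Topics Signal Process.*, 2011.
- S. Rajagopalan, L. Schulman. A coding theorem for distributed computation. *STOC*, 1994.
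- A. Reisizadeh, H. Taheri, A. Mokhtari, H. Hassani, R. Pedarsani. Robust and communication-efficient collaborative learning. *NeurIPS*, 2019.
- K. Svore, M. Hastings, M. Freedman. Faster phase estimation. *Quantum Inf. Comput.*, 2014.
- D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, L. Schenato. Newton–Raphson consensus for distributed convex optimization. *IEEE Trans. Autom. Control*, 2016.

## 6 Supplementary Material

### 6.1 Bounding the Quantization, Channel and Straggling Noises

In this subsection we condition on the current states. We write $z=|z|e^{\mathbf i\phi}$ and assume $|z|\ge\frac15$.

**Lemma 1.** A probe satisfies $\mathbb E\zeta=\rho e^{\mathbf i\phi}$ for a real number $\rho\ge\frac12$ that is the same for all agents.

*Proof.* Given $\beta$, the variables $b_l$ are i.i.d. By (1) and the unbiasedness of $Q$,

$$\Pr[b_l=0]=1-q,\qquad \Pr[b_l=\pm1]=\frac q2\Big(1\pm\frac{\theta u}2\Big),\qquad u=|z|\cos(\beta-\phi).$$

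Hence $\mathbb E[\operatorname{sgn}\sum_lb_l\mid\beta]=g(u)$ for an odd function $g$. For $u\ge0$, the Chernoff bound gives

$$\Pr\Big[\sum_lb_l\le0\;\Big|\;\beta\Big]\le\Big(1-q+q\sqrt{1-\theta^2u^2/4}\Big)^m\le e^{-m\gamma u^2/8}.$$

So $g(u)\ge1-2e^{-m\gamma u^2/8}$ for $u\ge0$.

Substitute $\beta=\phi+v$ in the expectation of (2). The term containing $\sin v$ is odd in $v$ and integrates to zero. This leaves $\mathbb E\zeta=\rho e^{\mathbf i\phi}$ with

$$\rho=\frac1{2\pi}\int_{-\pi}^{\pi}|\cos v|\,g(|z||\cos v|)\,dv\ \ge\ \frac2\pi-2\max_{a\ge0}ae^{-50a^2}=\frac2\pi-\frac1{5\sqrt e}>\frac12,$$

where we used $m\gamma|z|^2/8\ge50$. ∎

**Lemma 2.** Let $z'$ be the population mean after a doubling step of size $R$. For every $\eta>0$,

$$\Pr\big[|z'-\rho^2e^{2\mathbf i\phi}|>\eta\big]\le4\exp\Big(-\frac{nR\eta^2}{2\cdot10^5}\Big).$$

*Proof.* Consider one pair of probes, with results $\zeta_i,\zeta_i'$ at agent $i$. The two windows are independent, so $\mathbb E[\zeta_i\zeta_i']=\rho^2e^{2\mathbf i\phi}$. Let $F$ be the real or imaginary part of $\frac1n\sum_i\zeta_i\zeta_i'$. Let $\bar F$ be its conditional mean given the $4mn$ displayed bits.

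Given the displays, the $n$ summands of $F$ are independent and lie in $[-1,1]$. Hoeffding's lemma gives
$$\mathbb E\big[e^{\lambda(F-\bar F)}\mid\text{displays}\big]\le e^{\lambda^2/(2n)}.$$

The displayed bits are themselves independent. Flipping one of them changes the law (1) in one round by $q\theta/n$ in total variation. It therefore changes $\bar F$ by at most $2q\theta/n$. The bounded-differences inequality gives

$$\mathbb Ee^{\lambda(\bar F-\mathbb EF)}\le\exp\Big(\frac{\lambda^2}8\cdot4mn\cdot\frac{4q^2\theta^2}{n^2}\Big)\le e^{2m\gamma\lambda^2/n}.$$

Thus $F$ is sub-Gaussian with variance proxy $(1+4m\gamma)/n\le5\cdot10^4/n$. Averaging the $R$ independent pairs divides this proxy by $R$. Apply the sub-Gaussian tail bound at $\eta/\sqrt2$ to both coordinates. ∎

Call a reading window *typical* if the averages of all bits displayed in its odd rounds and in its even rounds are within $\frac1{100}$ of $\operatorname{Re}z$ and $\operatorname{Im}z$, respectively. Call a reading $\psi$ *bad* if $|\psi-\phi|_\circ>\frac14$.

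**Lemma 3.** A window of strength $\Lambda$ is typical with probability at least $1-4e^{-n\Lambda}$. Given any typical displays, the agents' readings are independent, and each is bad with probability at most $4e^{-\Lambda}$.

*Proof.* The first claim is Hoeffding's inequality for two averages of $nm'$ independent signs.

Now fix the displays. Independence follows from (1). Each coordinate of an agent's sum has $m'$ independent terms, each with variance at most $q$ and within $2$ of its mean. By Bernstein's inequality, the coordinate deviates from its mean by more than $m'q\theta/100$ with probability at most $2\exp(-m'\gamma/(3\cdot10^4))\le2e^{-\Lambda}$.

If neither coordinate deviates, the sum divided by $m'q\theta$ is within $2\sqrt2/100<\frac1{25}$ of $z$. Its argument is then within $\arcsin\frac15<\frac14$ of $\phi$. ∎

### 6.2 Choosing the Fixed Parameters

**Lemma 4.** For every $K\ge80$ there are $\alpha_1,\dots,\alpha_{16}\in[0,\frac12]$ such that any two points of $[0,1]$ that are plausible for the same angles differ by less than $2^{80-K}$.

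*Proof.* Draw the $\alpha_j$ independently and uniformly from $[0,\frac12]$. For $80\le\ell\le K$, consider the convex set

$$\mathcal P_\ell=\{(y,\Delta):\ y\ge0,\ \ y+\Delta\le1,\ \ 2^{\ell-K}\le\Delta\le2^{\ell+1-K}\}.$$

For a point of $\mathcal P_\ell$, put $D(\alpha)=\arctan(\alpha(y+\Delta))-\arctan(\alpha y)$.

*A fixed point of $\mathcal P_\ell$.* For $0\le\alpha x\le\frac12$,

$$\partial_\alpha\partial_x\arctan(\alpha x)=\frac{1-\alpha^2x^2}{(1+\alpha^2x^2)^2}\in[0.48,\,1].$$

So $U(\alpha)=2^{K-\ell+1}D(\alpha)$ has $U(0)=0$ and $U'\in[0.96,4]$. Hence $U(\alpha_j)$ lies in $[0,2]$, and its density is at most $2/0.96$. This is less than $14$ times the uniform density on $[0,2\pi)$. The phase differences $2^kD(\alpha_j)$ with $k>K-\ell$ are the numbers $2^sU(\alpha_j)$ for $0\le s<\ell$.

Suppose $U$ were uniform on $[0,2\pi)$. Almost surely, $|2^sU|_\circ\ge\pi/2$ exactly when binary digits $s+1$ and $s+2$ of $U/(2\pi)$ differ. These events are independent and have probability $\frac12$. Comparing densities and applying Hoeffding's inequality, we get

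$$\Pr\big[\text{fewer than }4\ell\text{ pairs }(j,k)\text{ with }k>K-\ell\text{ have }|2^kD(\alpha_j)|_\circ\ge\tfrac\pi2\big]\le14^{16}e^{-2\ell}.\tag{3}$$

*All points.* On $\mathcal P_\ell$ we have $|\partial_yD|\le\Delta$ and $|\partial_\Delta D|\le1$. Cover $\mathcal P_\ell$ by $32\cdot4^\ell$ rectangles with side $2^{-\ell-3}$ in $y$ and side $2^{-K-2}$ in $\Delta$. On the part of $\mathcal P_\ell$ inside one rectangle, $2^KD$ varies by at most $\frac12$. Choose a representative in each nonempty part. Since

$$\sum_{\ell\ge80}32\cdot4^\ell\cdot14^{16}e^{-2\ell}<1,$$

some choice of the $\alpha_j$ avoids the event in (3) at every representative.

Fix this choice, and let $|x-x'|\ge2^{80-K}$. The pair corresponds to a point of some $\mathcal P_\ell$. Hence at least $4\ell$ pairs $(j,k)$ with $k>K-\ell$ satisfy
$$|\Phi_{j,k}(x)-\Phi_{j,k}(x')|_\circ\ge\tfrac\pi2-\tfrac12>1.$$
At each such pair, $\psi_{j,k}$ is more than $\frac12$ away from one of the two phases. One of $x,x'$ therefore has at least $2\ell$ disagreements and is not plausible. ∎

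**Lemma 5.** Let $0<\epsilon<1$ and $J\ge13\ln(14/\epsilon)$. There are $\omega_1,\dots,\omega_J\in[0,2\pi/\epsilon]$ with the following property. If real numbers $x,x'$ fit the same angles and $|x-x'|\le1$, then $|x-x'|<\epsilon$.

*Proof.* Draw the $\omega_j$ independently and uniformly. For $\Delta\in[\epsilon,1]$, the product $\omega_j\Delta$ is uniform on an interval $[0,A]$ with $A\ge2\pi$. So $|\omega_j\Delta|_\circ\ge\pi/2$ with probability at least $\frac25$. By Hoeffding's inequality, this holds for at least $J/5$ indices, except with probability $e^{-2J/25}$.

Take a grid in $[\epsilon,1]$ of spacing $\epsilon/(4\pi)$. It has at most $14/\epsilon$ points, so some choice of frequencies works at all of them. For this choice, every $\Delta\in[\epsilon,1]$ has at least $J/5$ indices with $|\omega_j\Delta|_\circ\ge\frac\pi2-\frac12>1$. Two points that fit the same angles have fewer than $J/5$ such indices. ∎

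### 6.3 Proof of Theorem 1

We first analyze one run of Algorithm 1 and then deduce the theorem.

**Lemma 6.** Let $1/(100n)\le\epsilon\le\frac12$ and $0<\delta,\nu\le\frac12$. Algorithm 1 uses

$$O\Big(\frac1\gamma\Big[\ln\frac1{\epsilon\nu}+\frac{\ln(1/\delta)}{n\epsilon^2}\Big]\Big)\tag{4}$$

rounds. For every input there is an event $\mathcal G$ with $\Pr[\mathcal G]\ge1-\delta$ such that $\Pr[\mathcal G\cap\{|\hat x_i-\bar x|>\epsilon\}]\le\nu$ for each $i$.

*Proof.* *The population follows the code.* Fix $j$, and let $z_k$ be the population mean after $k$ doubling steps. Initially $|z_0|\ge\frac12$ and $\arg z_0=\arctan(\alpha_j\bar x)$.

Suppose $|z_{k-1}|\ge\frac15$. By Lemma 2 and the choice of $R_k$, except with conditional probability $2^{-k}\delta/48$, the mean $z_k$ is within $\eta_k\le\frac1{40}$ of a number with modulus at least $\frac14$ and argument $2\arg z_{k-1}$. In that case

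$$|z_k|\ge\tfrac15,\qquad|\arg z_k-2\arg z_{k-1}|_\circ\le\arcsin(4\eta_k)\le5\eta_k .$$

Take a union bound over $j$ and $k$. With probability at least $1-\delta/3$, all these means have modulus at least $\frac15$ and satisfy

$$|\arg z_k-\Phi_{j,k}(\bar x)|_\circ\le\sum_{l=1}^k2^{k-l}\cdot5\eta_l\le\frac18\sum_{l\ge1}\frac1{l^2}<\frac14.\tag{5}$$

*Most agents decode.* The states in Step 1 do not depend on the randomness of the reading windows. Condition on all these states, and assume the event above.

Since $K\le95+\log_2n$, Lemma 3 shows that all $16K$ reading windows are typical, except with probability $64Ke^{-n\Lambda}\le\delta/3$. Condition also on such displays. The readings are now independent across agents and windows, and each is bad with probability at most $4e^{-\Lambda}$.

By (5), a reading that is not bad lies within $\frac12$ of $\Phi_{j,k}(\bar x)$. So $\bar x$ fails to be plausible for a given agent with probability at most

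$$\sum_{\ell\ge1}2^{16\ell}(4e^{-\Lambda})^{2\ell}\le e^{-\Lambda}.$$

By independence, this happens for more than $n/100$ agents with probability at most $2^ne^{-n\Lambda/100}\le\delta/3$. For every other agent, Lemma 4 gives $|\tilde x_i-\bar x|\le2^{80-K}\le\epsilon/100$.

Let $\mathcal G$ be the event that at least $0.99n$ agents satisfy $|\tilde x_i-\bar x|\le\epsilon/100$. We have shown that $\Pr[\mathcal G]\ge1-\delta$.

*The others catch up.* Condition on any values $\tilde x_1,\dots,\tilde x_n$ for which $\mathcal G$ holds. In window $j$ of Step 3,

$$|z-e^{\mathbf i\omega_j\bar x}|\le\frac{2\pi}\epsilon\cdot\frac\epsilon{100}+\frac2{100}<\frac1{10}.$$

Thus $|z|\ge\frac15$ and $|\arg z-\omega_j\bar x|_\circ<\frac14$.

For a fixed agent, the $J$ readings are independent. By Lemma 3, each is bad with probability at most $8e^{-7}<0.01$. By Hoeffding's inequality, at least $J/10$ of them are bad with probability at most

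$$e^{-2(0.09)^2J}\le e^{-J/62}\le\nu.\tag{6}$$

Otherwise $\bar x$ fits the readings, and Lemma 5 gives $|\hat x_i-\bar x|<\epsilon$.

*Number of rounds.* The total is $O(\gamma^{-1}(\sum_kR_k+K\Lambda+J))$. We have $4^K=O(\epsilon^{-2})$ and

$$\sum_kR_k\le K+O\Big(\frac{4^K}n\sum_{k\ge1}\frac{k^4\,(k+\ln(1/\delta))}{4^k}\Big)=K+O\Big(\frac{\ln(1/\delta)}{n\epsilon^2}\Big).$$

Also $K\Lambda=O(K+4^K\ln(1/\delta)/n)$ and $K+J=O(\ln\frac1{\epsilon\nu})$. This proves (4). ∎

*Proof of Theorem 1.* Suppose first that $\epsilon\ge1/(100n)$. Apply Lemma 6 with failure parameters $\delta/2$ and $\delta/(2n)$, and take a union bound over the agents. In this range $\ln(1/\epsilon)=O(\ln n)$ and $1/(n\epsilon^2)\le10^4n$. So (4) is $O(\Psi/\gamma)$.

Now let $\epsilon<1/(100n)$, and write $S=\sum_ix_i$. We call the protocol just obtained several times, always with accuracy $1/(100n)$.

The first call uses the original inputs and failure probability $\delta/2$. It takes $O(n\ln(1/\delta)/\gamma)$ rounds. If it succeeds, each agent knows an interval $I_i$ of length $1$ that contains $S$.

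Next, let $J'=\lceil62\ln\frac{14}{n\epsilon\delta}\rceil$. Take frequencies $\omega'_1,\dots,\omega'_{J'}$ from Lemma 5, with $n\epsilon$ in place of $\epsilon$. For each $j\le J'$, make a call with failure probability $0.01$ in which the input of agent $i$ is the fractional part of $\omega_j'x_i/(2\pi)$. The sum of these inputs equals $\omega_j'S/(2\pi)$ modulo $1$. If the call succeeds, each agent multiplies its output by $2\pi n$ and obtains an angle within $2\pi/100$ of $\omega_j'S$ modulo $2\pi$.

These calls are independent. As in (6), fewer than $J'/10$ of them fail, except with probability $e^{-J'/62}\le\delta/2$. In that case $S$ fits the angles of every agent. Agent $i$ chooses a point $S_i\in I_i$ that fits its angles and outputs $S_i/n$. Lemma 5 gives $|S_i-S|<n\epsilon$. The total number of rounds is $O(nJ'/\gamma)=O(\Psi/\gamma)$. ∎

### 6.4 Proof of Theorem 2

We may assume $\theta<1$. Put $\chi=q\theta^2/(1-\theta^2)$, and let $P_u$ be the law (1) with $\bar s_t=u$. Direct computation gives, for $u,v\in[-1,1]$,

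$$\mathrm{KL}(P_u\|P_v)\le\sum_y\frac{P_u(y)^2}{P_v(y)}-1=\frac{q\theta^2(u-v)^2}{1-\theta^2v^2}\le\chi(u-v)^2.\tag{7}$$

Consider a protocol that solves $(\epsilon,\delta)$-averaging in $T$ rounds. We bound each of the three terms of $\Psi$ by $O(\chi T)$.

**First term.** Give input $0$ to a set $A$ of $\lfloor n/2\rfloor\ge n/3$ agents. Give a common input $b\in\{0,1\}$ to all the others. The two averages differ by at least $\frac12>2\epsilon$, so no output is correct for both values of $b$.

Fix all private and shared coins. The output of an agent $i\in A$ is then a function of its own observations, and this function does not depend on $b$. Let $M^b_{i,t}$ be the probability that this output is wrong for $b$ when the first $t$ observations are the actual ones and the rest are drawn independently from $P_0$. Then $M^0_{i,0}+M^1_{i,0}\ge1$.

Run the protocol on input $b$, and let $\mathcal F_t$ record all observations through round $t$. Given $\mathcal F_t$, the next observations are independent with a common law $P_v$. By Cauchy–Schwarz and (7) with $u=0$,

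$$(M^b_{i,t})^2\le(1+\chi)\,\mathbb E\big[(M^b_{i,t+1})^2\mid\mathcal F_t\big].$$

So $V_{i,t}=(1+\chi)^{t-T}(M^b_{i,t})^2$ is a submartingale with values in $[0,1]$. By conditional independence, $\prod_{i\in A}(1-V_{i,t})$ is a supermartingale. At time $T$ it is the indicator that all agents in $A$ are correct. The success probability is therefore at most $e^{-a_b}$, where

$$a_b=(1+\chi)^{-T}\sum_{i\in A}(M^b_{i,0})^2,\qquad a_0+a_1\ge\frac n6(1+\chi)^{-T}.$$

The two failure probabilities sum to at least $(1-e^{-a_0})+(1-e^{-a_1})\ge1-e^{-a_0-a_1}$. Averaging over the coins gives
$$\frac n6(1+\chi)^{-T}\le-\ln(1-2\delta)\le4\delta.$$
Since $n/\delta\ge48$, we conclude that

$$\chi T\ge\ln\frac n{24\delta}\ge\frac16\ln\frac n\delta.\tag{8}$$

**Second term.** Let the *transcript* consist of all coins and all observations. Consider two inputs that differ at $k$ agents. Given the same coins and past observations, only those $k$ agents can display different bits. The two values of $\bar s_t$ thus differ by at most $2k/n$. By (7) and the chain rule, the two transcript laws satisfy

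$$\mathrm{KL}\le nT\chi\,(2k/n)^2=4\chi k^2T/n.\tag{9}$$

Take $k=\lfloor2n\epsilon\rfloor+1$, which is at most $n-1$ because $\epsilon\le\frac15$. Compare the all-zero input with an input that has $k$ ones and zeros elsewhere. The averages differ by more than $2\epsilon$. The output of an unchanged agent is a function of the transcript, and it distinguishes the two inputs with error at most $\delta$ under each.

The Bretagnolle–Huber inequality states that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge\ln\frac1{4\delta}\ge\frac12\ln\frac1\delta$. Using (9) and $k\le3\max\{n\epsilon,1\}$, we obtain

$$\chi T\ge\frac1{72}\min\Big\{\frac1{n\epsilon^2},\,n\Big\}\ln\frac1\delta.\tag{10}$$

**Third term.** Assume $n\epsilon<1$. Let $x_1$ be uniform on the $N\ge1/(3n\epsilon)$ multiples of $3n\epsilon$ in $[0,1]$, and set all other inputs to zero. The possible averages are $3\epsilon$ apart, so agent 2 identifies $x_1$ with probability at least $1-\delta$.

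By (9) with $k=1$ and convexity of the divergence, the mutual information between $x_1$ and the transcript is at most $4\chi T/n$. Fano's inequality gives $(1-\delta)\ln N\le4\chi T/n+\ln2$. Therefore

$$n\ln\frac1{n\epsilon}\le8\chi T+4n\le296\,\chi T,\tag{11}$$

where the last step uses $n\le72\chi T$ from (10). Adding (8), (10) and (11) proves the theorem. ∎

### 6.5 Proof of Theorem 3

Constants in this proof may depend on $p,\mu,G$. Set

$$C_1=\frac{G+4}\mu,\qquad \tau_0=\min\Big\{10^{-3},\ \frac\mu2,\ (C_1^2+4)^{-2}\Big\},\qquad \tau_*=\min\Big\{\tau_0,\ \frac1{C_1\sqrt n}\Big\}.$$

Bounded vectors and matrices can be averaged entry by entry after rescaling to $[0,1]$. For an accuracy $\tau\le\frac12$ in norm with $\tau=\Omega(n^{-1/2})$, this gives two subroutines.

- **(a)** In $O(\gamma^{-1}\ln n)$ rounds, all agents are accurate with any prescribed constant probability below $1$. This is Theorem 1.
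- **(b)** In $O(\gamma^{-1}\ln(1/\tau))$ rounds, each individual agent is accurate with probability at least $1-\tau^3$. This is Lemma 6, with $\delta$ and $\nu$ small constant multiples of $\tau^3$.

If the rescaled accuracy in (b) is below $1/(100n)$, then $n$ is bounded by a constant, and we use Theorem 1 instead.

Each agent keeps an iterate $y_i\in\mathcal B$, initially $0$. Bars denote averages over the agents.

**Initialization.** Let $u_i=y_i-\nabla f_i(y_i)/G$. Each map $y\mapsto y-\nabla f_i(y)/G$ is $(1-\mu/G)$-Lipschitz on $\mathcal B$, and $\sum_i\nabla f_i(y^*)=0$. Hence

$$\|\bar u-y^*\|\le(1-\mu/G)\max_i\|y_i-y^*\|.$$

Each agent estimates $\bar u$ by (a) and takes the projection of its estimate onto $\mathcal B$ as its new iterate. A constant number of such steps, at a small constant accuracy, gives $\max_i\|y_i-y^*\|^2\le\tau_0$ with probability at least $0.997$.

**One Newton step.** Define

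$$E=\frac1n\sum_i\|y_i-y^*\|^2,\qquad H_i=\nabla^2f_i(y_i),\qquad v_i=H_iy_i-\nabla f_i(y_i).$$

Then $\bar H\succeq\mu I$. Since the Hessians are $G$-Lipschitz,

$$\|\bar v-\bar Hy^*\|=\Big\|\frac1n\sum_i\big[H_i(y_i-y^*)-\nabla f_i(y_i)+\nabla f_i(y^*)\big]\Big\|\le\frac G2E .$$

Each agent obtains estimates $\hat H,\hat v$ of $\bar H,\bar v$. It moves to the projection of $\hat H^{-1}\hat v$ onto $\mathcal B$, or to $0$ if $\hat H$ is singular. Suppose $E\le\tau\le\mu/2$ and both estimates are accurate to $\tau$. Then $\|\hat H^{-1}\|\le2/\mu$, and the new iterate is within

$$\frac2\mu\Big(\frac G2\tau+2\tau\Big)=C_1\tau\tag{12}$$

of $y^*$.

**Increasing the precision.** Let $\tau_{s+1}=\max\{\tau_s^{3/2},\tau_*\}$. While $\tau_s>\tau_*$, perform a Newton step using (b) with accuracy $\tau_s$.

By Markov's inequality, the fraction of inaccurate agents is at most $\tau_s^2$, except with probability $\tau_s$. On this event, if $E\le\tau_s$ before the step, then (12) and $\operatorname{diam}\mathcal B=2$ show that after the step

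$$E\le(C_1^2+4)\tau_s^2\le\tau_s^{3/2}\le\tau_{s+1}.$$

The failure probabilities sum to at most $2\tau_0\le0.002$. The quantities $\ln(1/\tau_s)$ grow geometrically, so these steps take $O(\gamma^{-1}\ln(1/\tau_*))=O(\gamma^{-1}\ln n)$ rounds in total.

We now have $E\le\tau_*$. Perform one last Newton step using (a), with accuracy $\tau_*$ and failure probability $0.005$. By (12), every agent ends within $C_1\tau_*\le n^{-1/2}$ of $y^*$. The total failure probability is at most $0.003+0.002+0.005=0.01$. ∎
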